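# A Short Proof that Iterative Markovian Fitting Converges to the Discrete Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing a Schrödinger bridge (SB) between two distributions on a finite set is a basic task in generative modeling of discrete data. Kim et al. (2025) showed that Iterative Markovian Fitting (IMF) converges to the SB when the reference is an irreducible continuous-time Markov chain. Their proof uses Girsanov's formula, generators of conditioned chains, tightness in Skorokhod space, and a characterization of the SB as the only process that is both Markov and reciprocal. We give a proof that needs none of these. First, Markov measures are closed under geometric means, which yields everything required of the Markov projection. Second, at a single intermediate time the Markov property is a rank-one condition on a matrix, which forces each projection to remove a fixed fraction of the remaining divergence. The theorem follows by combining two inequalities, and it comes with an explicit exponential rate.

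## 1 Introduction

Many generative tasks ask for a random evolution that carries one distribution to another while staying close to given dynamics. The Schrödinger bridge (SB) is the evolution that does so with the least Kullback–Leibler (KL) divergence (Léonard, 2014). Iterative Markovian Fitting (IMF) approaches it by projecting alternately onto Markov processes and onto mixtures of reference bridges (Peluchetti, 2023; Shi et al., 2023).

Kim et al. (2025) carried IMF over to continuous-time Markov chains (CTMCs) on finite sets. Their main result, Theorem 3.3, says that the KL divergence from the iterates to the SB never increases, that a Markov projection leaves it unchanged only at the SB, and that the iterates converge in law. The proof computes the transition rates of the Markov projection and derives a Pythagorean identity from Girsanov's formula. It then extracts limit points with the theorems of Aldous and Prokhorov and identifies them by a cited uniqueness theorem.

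We show that the rates and the limit points can both be avoided. This paper makes three contributions.

- We obtain the Markov projection, its marginals and its Pythagorean inequality directly from its definition as a minimizer.
- We replace the compactness argument and the uniqueness theorem by one inequality between finite sums. This proves the full theorem, with an exponential rate.
- We determine exactly what the theorem requires of the reference process.

The only results we import are Sinkhorn's matrix scaling theorem and three textbook properties of the KL divergence. The whole proof is in Appendices A.1–A.6.

## 2 Related Works

**Convergence of IMF.** Peluchetti (2023) and Shi et al. (2023) proved convergence for diffusions by combining a Pythagorean identity, compactness and uniqueness of the fixed point. This scheme is followed by Kim et al. (2025) for CTMCs, by Gushchin et al. (2024) and Ksenofontov and Korotin (2025) in discrete time, and by the exposition of Tang (2026). We keep its first idea, that a Pythagorean relation gives monotonicity, and dispense with the other two.

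**Rates of Convergence.** The closest result is that of Sokolov and Korotin (2025). They prove an exponential rate on finite spaces in discrete time, for positive marginals, by treating IMF as block descent on a strongly convex function. Their constant degenerates as the time grid is refined, so it does not reach continuous time. Gentiloni Silveri et al. (2025) obtain exponential rates for diffusions under log-concavity assumptions and a long time horizon. Our bound holds in continuous time, for any horizon and any marginals on a finite space.

**Information Projections and Markov Measures.** Csiszár and Matúš (2003) developed reverse information projections onto log-convex sets. The first three steps of Proposition A.3 are their argument, which we write out in full. The product structure behind Lemma A.1 is standard (Léonard et al., 2014, Theorem 1.5). Factorizing a coupling by conditioning on an intermediate state goes back to Jamison (1974); see also Baradat and Léonard (2020, Section 3). Proposition A.4 makes that idea quantitative, using a Doeblin-type minorization and the Pythagorean identity of Csiszár (1975). To our knowledge, Proposition A.4 and the use of log-convexity to analyze IMF are new.

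## 3 Theoretical Background

### 3.1 Schrödinger Bridge Problem

Let $\mathcal X$ be a finite set, $\Omega$ the space of càdlàg paths $[0,\tau]\to\mathcal X$, and $(X_t)$ the canonical process. For a probability measure $L$ on $\Omega$, we write $L_t$ for the law of $X_t$ and $L_{0,\tau}$ for the law of $(X_0,X_\tau)$. The KL divergence is denoted $D(\cdot\Vert\cdot)$.

Given a reference measure $\mathbb Q$ and distributions $\Gamma,\Xi$ on $\mathcal X$, the SB is

$$
\mathbb P^{\rm SB}=\arg\min\{D(L\Vert\mathbb Q): L_0=\Gamma,\ L_\tau=\Xi\}. \tag{1}
$$

We put $S=\operatorname{supp}\Gamma\times\operatorname{supp}\Xi$. The marginals need not have full support.

### 3.2 Reference process on a discrete space

Let $\mathcal M$ be the set of Markov probability measures on $\Omega$, meaning those under which past and future are independent given $X_t$, for every $t$. Throughout, $\mathbb Q\in\mathcal M$ and $\mathbb Q_{0,\tau}>0$ on $S$, so the bridges $\mathbb Q_{\cdot|0,\tau}$ are defined on $S$. For a fixed time $t_0\in(0,\tau)$, set

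$$
b_z(x,y)=\mathbb Q(X_{t_0}=z\mid X_0=x,X_\tau=y),\qquad
\beta_z=\min_{S}b_z,\qquad
\beta=\sum_{z\in\mathcal X}\beta_z\le 1 .
$$

We use irreducibility only in the following weak form.

> **(I)** The time $t_0$ can be chosen so that $\beta>0$. That is, every bridge has positive probability of being at some common state at time $t_0$.

This covers the setting of Kim et al. (2025). In terms of the transition probabilities of $\mathbb Q$,

$$
b_z(x,y)=\frac{P_{0:t_0}(x,z)\,P_{t_0:\tau}(z,y)}{P_{0:\tau}(x,y)} .
$$

They assume that $P_{0:\tau}>0$ and that transition probabilities are continuous in time, so $P_{0:t_0}>0$ for $t_0$ near $\tau$. They also take $P_{t:\tau}>0$ for every $t<\tau$, as holds for an irreducible generator: their Proposition B.2 and Lemma B.4 divide by these entries. Hence (I) holds. Section 5.2 shows that the theorem is false if one assumes only $P_{0:\tau}>0$.

### 3.3 Iterative Markovian Fitting

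The two projections are those of Kim et al. (2025, Definitions 3.1 and 3.2).

**Definition 3.1** (Reciprocal Projection). The class $\mathcal R(\mathbb Q)$ consists of the mixtures of bridges $\pi\,\mathbb Q_{\cdot|0,\tau}$, where $\pi$ is a law for the endpoints. The reciprocal projection of $L$ is $\Pi_{\mathcal R}(L)=L_{0,\tau}\mathbb Q_{\cdot|0,\tau}$.

**Definition 3.2** (Markov Projection). The Markov projection of $\Lambda$ is $\Pi_{\mathcal M}(\Lambda)=\arg\min_{M\in\mathcal M}D(\Lambda\Vert M)$.

IMF starts from any $\Lambda^{(0)}\in\mathcal R(\mathbb Q)$ with marginals $\Gamma$ and $\Xi$, and sets

$$
\Lambda^{(2n+1)}=\Pi_{\mathcal M}(\Lambda^{(2n)}),\qquad
\Lambda^{(2n+2)}=\Pi_{\mathcal R}(\Lambda^{(2n+1)}). \tag{2}
$$

**Theorem 3.3** (Convergence of IMF). *Assume (I). The sequence (2) is well defined, and each $K_n=D(\Lambda^{(n)}\Vert\mathbb P^{\rm SB})$ is finite. Moreover, for all $n\ge0$:*

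1. *$K_{2n}\ge K_{2n+1}\ge K_{2n+2}$;*
2. *$K_{2n}=K_{2n+1}$ if and only if $\Lambda^{(2n)}=\Lambda^{(2n+1)}=\mathbb P^{\rm SB}$;*
3. *$K_{2n}\le(1-\beta)^nK_0$.*

*In particular, $\Lambda^{(n)}\to\mathbb P^{\rm SB}$ in total variation, and hence in law.*

This contains Theorem 3.3 of Kim et al. (2025). Their hypotheses $D(\Lambda^{(0)}_{0,\tau}\Vert\mathbb P^{\rm SB}_{0,\tau})<\infty$ and $\Lambda^{(n)}\ll\mathbb P^{\rm SB}$ turn out to hold automatically.

## 4 Methods

Let $\Lambda\in\mathcal R(\mathbb Q)$ have marginals $\Gamma,\Xi$, and let $M=\Pi_{\mathcal M}(\Lambda)$. The proof consists of two inequalities.

### 4.1 Geometric means of Markov measures

A measure is Markov when, on each event $\{X_t=z\}$, it is a product of a measure on pasts and a measure on futures. Geometric means of products are products. So $M$ may be compared with the normalized mean $M^{1-\varepsilon}(\mathbb P^{\rm SB})^{\varepsilon}$, and letting $\varepsilon\downarrow0$ gives (Proposition A.3)

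$$
D(\Lambda\Vert\mathbb P^{\rm SB})\ \ge\ D(\Lambda\Vert M)+D(M\Vert\mathbb P^{\rm SB}). \tag{3}
$$

The same comparison at $\varepsilon=\tfrac12$ shows that the projection exists.

### 4.2 One intermediate time

Given $X_{t_0}=z$, the endpoint law of a Markov measure is a matrix of rank one. The endpoint laws of $M$ and $\mathbb P^{\rm SB}$ on this event therefore differ by a factor $u(x)v(y)$. Multiplying $\mathbb P^{\rm SB}_{0,\tau}$ by such a factor cannot bring it closer to a coupling with the same marginals. This gives (Proposition A.4)

$$
D(\Lambda\Vert M)\ \ge\ \beta\,D(\Lambda\Vert\mathbb P^{\rm SB}). \tag{4}
$$

By (3) and (4), the Markov projection multiplies the divergence to the SB by at most $1-\beta$. The reciprocal projection cannot increase it, by data processing.

## 5 Results and Discussions

### 5.1 Explicit rates

**Graph reference process.** In Kim et al. (2025, Section 4.2), each of the $k$ node and edge labels evolves independently, with kernel

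$$
P_{s:t}(x,y)=\frac{\bar\alpha(t)}{\bar\alpha(s)}\delta_{xy}+\Big(1-\frac{\bar\alpha(t)}{\bar\alpha(s)}\Big)\mathbf m(y).
$$

Let $\alpha=\bar\alpha(\tau)/\bar\alpha(0)<1$, let $m_*>0$ be the smallest entry of the priors $\mathbf m$, and choose $t_0$ with $\bar\alpha(t_0)/\bar\alpha(0)=\sqrt\alpha$. For one label, $b_z(x,y)\ge(1-\sqrt\alpha)^2m_*\,\mathbf m(z)$. Multiplying over labels and summing over $z$ gives $\beta\ge\big((1-\sqrt\alpha)^2m_*\big)^k$, for all $\Gamma$ and $\Xi$.

**Discrete time.** Our proof applies unchanged on a time grid with $N\ge1$ interior points. Let $\varepsilon_q$ be the least probability that a bridge gives to an interior path. Sokolov and Korotin (2025) obtain the factor $1-m^3/4$, where $m=\varepsilon_q^{N+2}\min\Gamma\,\min\Xi$. Our factor $1-\beta$ is smaller, since $\beta\ge\varepsilon_q$, and it does not change when the grid is refined.

### 5.2 The role of irreducibility

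Condition (I) serves to give a rate. The qualitative statements hold under the weakest possible hypothesis, which is the uniqueness property that Kim et al. (2025, Theorem B.1) invoke under unspecified mild conditions.

**Proposition 5.1** (Minimal Assumption). *Without (I), the sequence (2) is still well defined, the $K_n$ are finite, and part 1 of Theorem 3.3 holds. Part 2 and convergence to $\mathbb P^{\rm SB}$ hold for every $\Lambda^{(0)}$ if and only if $\mathbb P^{\rm SB}$ is the only measure in $\mathcal M\cap\mathcal R(\mathbb Q)$ with marginals $\Gamma,\Xi$.*

The short proof is in Appendix A.7. For time-dependent rates, this uniqueness does not follow from $P_{0:\tau}>0$, as the next example shows. Baradat and Léonard (2020, Section 3) give a related obstruction.

**Example 5.2.** Let $\mathcal X=\{0,1\}^2$ and let $\mathbb Q_0$ be uniform. The bits flip independently at continuous rates. The rate of the second bit is positive exactly on $(0,\tau/2)$, and that of the first exactly on $(\tau/2,\tau)$. Then $P_{0:\tau}>0$. Let $\Gamma=\Xi$ be uniform on $\{00,11\}$.

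By Proposition A.2, every $\Lambda\in\mathcal R(\mathbb Q)$ with these marginals has the form $w(X_0,X_\tau)\,\mathbb P^{\rm SB}$. Under $\mathbb P^{\rm SB}$, the first bit of $X_t$ determines $X_0$ when $t\le\tau/2$, and the second bit determines $X_\tau$ when $t\ge\tau/2$. On each event $\{X_t=z\}$, the density $w$ thus depends only on the future or only on the past. So $\Lambda$ is Markov, and IMF never moves, whatever the initial coupling.

## 6 Discussion

The convergence of IMF on a finite state space reduces to inequalities (3) and (4), and neither involves transition rates. A formula for the rates of the projection is still needed to train a model, but it plays no part in convergence. Our bound on $\beta$ for graphs is exponentially small in the number of labels, so it does not explain why a few iterations suffice in practice. Like the original theorem, our result concerns exact projections.

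## A Propositions and proofs

### A.1 Notations

We use three standard properties of $D$:

- it does not increase when both measures are pushed forward by the same map (data processing);
- it is lower semicontinuous in total variation;
- $\sup_A|L(A)-L'(A)|^2\le\frac12D(L\Vert L')$ (Pinsker's inequality).

We write $\rho_M$ for the density of $M$ with respect to a measure $\mu$ dominating the measures at hand. For $0<\varepsilon<1$, the geometric mean $M^{1-\varepsilon}N^\varepsilon$ is the finite measure with density $\rho_M^{1-\varepsilon}\rho_N^\varepsilon$. It does not depend on $\mu$.

Cutting paths at time $t$ identifies the event $\{X_t=z\}$ with a product $\Omega^-\times\Omega^+$ of measurable spaces. Here $\Omega^-$ consists of the paths on $[0,t]$ ending at $z$, and $\Omega^+$ of the paths on $[t,\tau]$ starting at $z$. A probability measure is Markov exactly when its restriction to every such event is a product of two finite measures, possibly zero. We call any finite measure with this property Markov.

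### A.2 Operations on Markov measures

**Lemma A.1** (Stability of the Markov Property). *If $M$ and $N$ are Markov, then so are*

*(a) $h(X_s)\,M$, for any $s\in[0,\tau]$ and $h:\mathcal X\to[0,\infty)$;*

*(b) $M^{1-\varepsilon}N^\varepsilon$, for $0<\varepsilon<1$.*

*Moreover, (c) $\mathcal M$ is closed in total variation.*

*Proof.* Restrict to $\{X_t=z\}=\Omega^-\times\Omega^+$, where $M=M^-\otimes M^+$ and $N=N^-\otimes N^+$.

(a) The function $h(X_s)$ depends on only one of the two factors.

(b) With respect to $(M^-+N^-)\otimes(M^++N^+)$, both densities are a function of the past times a function of the future. The same is then true of their geometric mean.

(c) A finite measure $L$ on $\Omega^-\times\Omega^+$ is a product if and only if

$$
L(A\times B)\,L(\Omega^-\times\Omega^+)=L(A\times\Omega^+)\,L(\Omega^-\times B)
$$

for all measurable $A,B$. This identity passes to limits. ∎

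### A.3 The SB solution

**Proposition A.2** (Form of the Solution). *Problem (1) has a unique solution. It lies in $\mathcal M\cap\mathcal R(\mathbb Q)$, and its coupling $p=\mathbb P^{\rm SB}_{0,\tau}$ is positive on $S$. If $\Lambda=\pi\,\mathbb Q_{\cdot|0,\tau}$ has marginals $\Gamma,\Xi$, then $\Lambda=(\pi/p)(X_0,X_\tau)\,\mathbb P^{\rm SB}$, and so*

$$
D(\Lambda\Vert\mathbb P^{\rm SB})=D(\pi\Vert p)<\infty. \tag{5}
$$

*Proof.* Sinkhorn's theorem (1967) states that a matrix with positive entries can be given any positive row and column sums of equal total, by multiplying its rows and columns by positive numbers. So there are $f>0$ on $\operatorname{supp}\Gamma$ and $g>0$ on $\operatorname{supp}\Xi$, both zero elsewhere, such that $P=f(X_0)g(X_\tau)\,\mathbb Q$ has marginals $\Gamma,\Xi$.

The measure $P$ is Markov by Lemma A.1(a). It has the bridges of $\mathbb Q$, because its density depends only on the endpoints. Every $L$ with marginals $\Gamma,\Xi$ satisfies

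$$
D(L\Vert\mathbb Q)=D(L\Vert P)+\mathbb E_\Gamma[\log f]+\mathbb E_\Xi[\log g],
$$

so $P$ is the unique solution of (1). The last claim holds because $\Lambda$ and $P$ have the same bridges and $\pi$ is carried by $S$. ∎

### A.4 Markov projection

**Proposition A.3** (Pythagorean Inequality). *Let $\Lambda$ be a probability measure on $\Omega$ with $d=\inf_{N\in\mathcal M}D(\Lambda\Vert N)<\infty$. The infimum is attained at a unique $M\in\mathcal M$. It satisfies $M_t=\Lambda_t$ for all $t$, and*

$$
D(\Lambda\Vert N)\ge D(\Lambda\Vert M)+D(M\Vert N)\qquad\text{for all }N\in\mathcal M. \tag{6}
$$

*Proof.* **Comparison.** Let $M,N\in\mathcal M$ be any two measures with $D(\Lambda\Vert M)$ and $D(\Lambda\Vert N)$ finite. Let $Z_\varepsilon$ be the total mass of $M^{1-\varepsilon}N^\varepsilon$. It is positive, since $\rho_M\rho_N>0$ holds $\Lambda$-almost surely. By Lemma A.1(b),

$$
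d\le D\big(\Lambda\,\Vert\,M^{1-\varepsilon}N^\varepsilon/Z_\varepsilon\big)
=(1-\varepsilon)D(\Lambda\Vert M)+\varepsilon D(\Lambda\Vert N)+\log Z_\varepsilon .
$$

As $\log Z_\varepsilon\le Z_\varepsilon-1$, we get

$$
1-Z_\varepsilon\le(1-\varepsilon)D(\Lambda\Vert M)+\varepsilon D(\Lambda\Vert N)-d. \tag{7}
$$

**Existence.** At $\varepsilon=\frac12$, the left side of (7) equals $\frac12\int(\sqrt{\rho_M}-\sqrt{\rho_N})^2\,d\mu$. Take a minimizing sequence $N^{(k)}$ and $\mu=\sum_{k\ge1}2^{-k}N^{(k)}$. By (7), the square roots of the densities are Cauchy in $L^2(\mu)$, so the densities converge in $L^1(\mu)$. The limit measure is in $\mathcal M$ by Lemma A.1(c), and it attains $d$ by lower semicontinuity. From now on, $M$ denotes this minimizer.

**Inequality (6).** We may assume $D(\Lambda\Vert N)<\infty$. Put $r=\rho_N/\rho_M$, which is defined $M$-almost surely. Then $Z_\varepsilon=\mathbb E_M[r^\varepsilon]$ and $D(\Lambda\Vert M)=d$, so (7) reads

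$$
\mathbb E_M\Big[\frac{1-r^\varepsilon}{\varepsilon}\Big]\le D(\Lambda\Vert N)-D(\Lambda\Vert M).
$$

The integrand is at least the integrable function $1-r$, and it increases to $-\log r\in(-\infty,\infty]$ as $\varepsilon\downarrow0$. By monotone convergence, the left side tends to $\mathbb E_M[-\log r]=D(M\Vert N)$. This proves (6). If $N$ is also a minimizer, then (6) forces $N=M$.

**Marginals.** Since $\Lambda\ll M$, the measure $N=(\Lambda_t/M_t)(X_t)\,M$ has total mass one, and it is Markov by Lemma A.1(a). Hence

$$
d\le D(\Lambda\Vert N)=d-D(\Lambda_t\Vert M_t),
$$

which gives $M_t=\Lambda_t$. ∎

### A.5 Divergence of a reciprocal measure from Markov measures

**Proposition A.4** (Lower Bound). *If $\Lambda=\pi\,\mathbb Q_{\cdot|0,\tau}$ has marginals $\Gamma,\Xi$, then every $M\in\mathcal M$ satisfies*

$$
D(\Lambda\Vert M)\ge\beta\,D(\Lambda\Vert\mathbb P^{\rm SB}).
$$

*Proof.* We may assume $\Lambda\ll M$. Let $\phi(a,c)=a\log(a/c)-a+c$, with $\phi(0,c)=c$. This function is nonnegative, and $\phi(\lambda a,\lambda c)=\lambda\phi(a,c)$ for $\lambda>0$.

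Write $M(x,z,y)$ for the law of $(X_0,X_{t_0},X_\tau)$ under $M$. On $S$, the corresponding laws under $\Lambda$ and $\mathbb P^{\rm SB}$ are $\pi b_z$ and $p\,b_z$. By data processing, and after dropping nonnegative terms,

$$
D(\Lambda\Vert M)\ge\sum_{z:\,\beta_z>0}\ \sum_{(x,y)\in S}\phi\big(\pi(x,y)b_z(x,y),\,M(x,z,y)\big). \tag{8}
$$

Fix $z$ with $\beta_z>0$. Since $M$ and $\mathbb P^{\rm SB}$ are Markov, each of $M(x,z,y)$ and $p(x,y)b_z(x,y)$ is a function of $x$ times a function of $y$. The latter is positive on $S$. Therefore

$$
M(x,z,y)=p(x,y)\,b_z(x,y)\,u(x)v(y)\quad\text{on }S,
$$

for some $u,v\ge0$. Because $\Lambda\ll M$, we have $u(x)v(y)>0$ whenever $\pi(x,y)>0$. Every $x\in\operatorname{supp}\Gamma$ and every $y\in\operatorname{supp}\Xi$ occurs in such a pair, so $u,v>0$.

The inner sum in (8) is thus

$$
\sum_S b_z\,\phi(\pi,puv)\ \ge\ \beta_z\sum_S\phi(\pi,puv).
$$

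Since $\pi$ and $p$ have the same marginals, $\sum_S\pi\log(uv)=\sum_Sp\log(uv)$. Consequently

$$
\sum_S\phi(\pi,puv)=D(\pi\Vert p)+\sum_Sp\,\big(uv-1-\log(uv)\big)\ \ge\ D(\pi\Vert p).
$$

Summing over $z$ and applying (5) completes the proof. ∎

### A.6 Proof of Theorem 3.3

*Proof.* Suppose that $\Lambda^{(2n)}$ is in $\mathcal R(\mathbb Q)$ and has marginals $\Gamma,\Xi$, as is the case for $n=0$. By Proposition A.2, $K_{2n}<\infty$ and $\mathbb P^{\rm SB}\in\mathcal M$. By Proposition A.3, $\Lambda^{(2n+1)}$ exists and has the same marginals. So $\Lambda^{(2n+2)}$ is in $\mathcal R(\mathbb Q)$ and has these marginals too. By induction, the sequence is well defined.

Inequality (6) with $N=\mathbb P^{\rm SB}$, followed by Proposition A.4, gives

$$
K_{2n}-K_{2n+1}\ \ge\ D(\Lambda^{(2n)}\Vert\Lambda^{(2n+1)})\ \ge\ \beta K_{2n}. \tag{9}
$$

Equation (5) and data processing give

$$
K_{2n+2}=D(\Lambda^{(2n+1)}_{0,\tau}\Vert p)\le K_{2n+1}. \tag{10}
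$$

Parts 1 and 3 follow from (9) and (10). If $K_{2n}=K_{2n+1}$, then (9) and $\beta>0$ force both to vanish, so $\Lambda^{(2n)}=\Lambda^{(2n+1)}=\mathbb P^{\rm SB}$. The converse is immediate, which proves part 2. Finally, $K_n\to0$, and Pinsker's inequality gives convergence in total variation, hence in law. ∎

### A.7 Proof of Proposition 5.1

*Proof.* The construction of the sequence and the relations (9) and (10) did not use $\beta>0$, so the first claim holds. Any other measure in $\mathcal M\cap\mathcal R(\mathbb Q)$ with marginals $\Gamma,\Xi$ is fixed by both projections. Uniqueness is therefore necessary.

Now assume uniqueness. If $K_{2n}=K_{2n+1}$, then (9) gives $\Lambda^{(2n)}=\Lambda^{(2n+1)}$. This measure is both Markov and reciprocal, so it equals $\mathbb P^{\rm SB}$.

Since $K_n$ is non-increasing and nonnegative, (9) also gives $D(\Lambda^{(2n)}\Vert\Lambda^{(2n+1)})\to0$. Choose a subsequence along which the finite matrices $\Lambda^{(2n)}_{0,\tau}$ converge to some $\pi$. Along it, $\Lambda^{(2n)}\to\pi\,\mathbb Q_{\cdot|0,\tau}$ in total variation, and by Pinsker's inequality $\Lambda^{(2n+1)}$ has the same limit. That limit is Markov by Lemma A.1(c), so $\pi=p$. By (5), $K_{2n}\to0$ along the subsequence, and monotonicity gives $K_n\to0$. Pinsker's inequality again yields convergence. ∎
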